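# Best Cleaves of Monolithic Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cleave splits a monolithic process into two synchronising components, which are then minimised separately modulo strong bisimilarity. How far they can be minimised depends on the data on which they synchronise. We ask whether there is always a *best* cleave, one that gives both minimised components the fewest states. We consider finite data sorts, fix the parameter partition and the independent summands, use no state invariants, and allow unused sum variables to be added. With each synchronising summand and action we associate a lattice. If all these lattices are distributive, then a best cleave exists and can be computed in time polynomial in the tabulated process. Every finite non-distributive lattice admits processes in which either component can be reduced to two states, while every cleave leaves one of them with more than any prescribed number of states. For each such lattice, the least total number of states is NP-hard to approximate within a factor $N^{1-\varepsilon}$, where $N$ is the number of parameter values of a component.

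## 1 Introduction

The mCRL2 toolset represents a specification as a single *linear process equation* (LPE). Laveaux and Willemse [12] showed how to split an LPE along a partition of its parameters into two components, an operation they call a *cleave*. The components can be explored and minimised separately, and their composition is strongly bisimilar to the original process.

The partition does not determine the cleave. For each summand that involves both components one must still choose the data on which they synchronise. These data become part of the transition labels, and so they can distinguish states that the original process does not distinguish. In [12] the choice is constrained by correctness requirements and made by a static analysis.

In this paper we ask what the ideal outcome of such an analysis would be. Is there a cleave that is at least as good as every other cleave for both components at once? We count the states of the minimised components. We assume finite sorts, a fixed partition and fixed independent summands, use no state invariants, and allow a summand to be given an unused sum variable.

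Each component on its own has an optimum, but the two optima can exclude each other. What matters is how a summand links the moves of one component to those of the other. This link generates a lattice, and we prove the following dichotomy.

- If all these lattices are *distributive*, then there is a best cleave. It is built summand by summand, in time polynomial in the tabulated LPE, and its components are renamings of those of every other cleave.
- For *every* finite non-distributive lattice there are LPEs, using only that lattice, in which either component can be reduced to two states, but only at an arbitrarily high cost to the other. For LPEs using only that lattice, it is NP-hard to approximate the least total number of states within $N^{1-\varepsilon}$, where each component has $N$ parameter values. Any cleave achieves the factor $N$.

The negative results also hold when transitions are counted and invariants are allowed. They already occur when the components choose values that must be different, whereas requiring the values to be equal or ordered is harmless. Summands without a hidden choice are harmless whatever their lattice.

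**Related Work.** The closest works are [12] and its successor [13]. The latter observes that distributing conditions and actions well reduces the information that is exchanged. To our knowledge, no optimality result for the minimised components has been published. Interface specifications [8] restrict components whose synchronisation actions are already given, and the decomposition of [6] splits a process along its actions. The use of stable partitions to decompose deterministic machines goes back to Hartmanis and Stearns [10].

Two ingredients come from other areas. The criterion in Theorem 1 is a form of *possibilistic locality* from the foundations of quantum mechanics [1,14], and the contradiction behind our lower bounds is Hardy's paradox [9]. Testing a given table for such locality is NP-complete [2,15]. Our hardness result has a different source. For a fixed lattice that test is easy, since there are boundedly many maximal rectangles to try, and the difficulty lies in deciding which states to merge.

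The factorisation used for distributive lattices is classical. It underlies Zaretskii's theorem that a finite relation is regular iff the unions of its rows form a distributive lattice [16]. Distributivity plays a related role for canonical non-deterministic automata [3], and our dichotomy resembles the one between classical and entangleable cones [4]. We prove what we need of these ideas directly.

**Outline.** Section 2 recalls LPEs and cleaves. Section 3 defines best cleaves and characterises the reductions that a cleave can achieve. Section 4 presents the dichotomy, and Section 5 applies it to common guards. Section 6 concludes. The longer proofs are in the appendices.

## 2 Preliminaries

All sorts are finite unless stated otherwise, and every function between finite sorts is assumed to be expressible. We identify closed expressions with their values.

We use three standard facts about finite lattices [5].

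- **(L1)** Every element is the join of the join-irreducible elements below it.
- **(L2)** A lattice is distributive iff every join-irreducible element $j$ is *join-prime*, i.e., $j\le\bigvee U$ implies $j\le u$ for some $u\in U$.
- **(L3)** A non-distributive lattice has a pentagon or a diamond as a sublattice. Hence it has elements $p,q,w$ with
$$q\not\le p,\qquad p\vee w=q\vee w,\qquad p\wedge w=q\wedge w.$$

### 2.1 Labelled Transition Systems

A labelled transition system (LTS) $\mathcal M$ has a set of states $S$, an initial state, and a relation $\xrightarrow{\ell}\ \subseteq S\times S$ for each label $\ell$. We call these the *relations of* $\mathcal M$. Its *minimised state space* is its reachable part modulo strong bisimilarity. We write $\|\mathcal M\|$ for the number of states of this quotient. The *size* of an LTS is its number of states plus its number of transitions.

**Definition 1.** Let $R$ be an equivalence on $S$. A relation $A\subseteq S\times S$ is *$R$-stable* iff, whenever $(s,s')\in A$ and $s\,R\,t$, there is a $t'$ with $(t,t')\in A$ and $s'\,R\,t'$.

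An equivalence $R$ is a bisimulation of $\mathcal M$ iff all relations of $\mathcal M$ are $R$-stable. Bisimilarity is the largest bisimulation and is computable in polynomial time [11]. Stability is preserved by unions, and by intersection with a product $C\times C'$ of two $R$-classes.

An LTS $\mathcal M'$ with the same states and initial state as $\mathcal M$ is a *renaming* of $\mathcal M$ iff each of its relations is a union of relations of $\mathcal M$.

**Lemma 1.** *Let $\mathcal M$ and $\mathcal M'$ have the same states and initial state, and let $R$ be the bisimilarity of $\mathcal M$. If every relation of $\mathcal M'$ is $R$-stable and contained in the union of the relations of $\mathcal M$, then $\|\mathcal M'\|\le\|\mathcal M\|$. In particular this holds for renamings.*

*Proof.* The relation $R$ is a bisimulation of $\mathcal M'$, and every state reachable in $\mathcal M'$ is reachable in $\mathcal M$. ∎

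### 2.2 Linear Process Equations and Cleaves

We fix a partition of the parameters into two sets $V$ and $W$, and collect them in vectors $x:X$ and $y:Y$. An LPE, with given initial values, then has the form
$$P(x,y)=\mathop{+}_{i\in I}\ \sum_{e:E_i}c_i\to\alpha_i\,.\,P(g_i^V,g_i^W).$$
The condition $c_i$, the multi-action $\alpha_i$ and the updates are functions of $(x,y,e)$. Whenever $c_i$ holds, there is a transition labelled $\alpha_i$ from $(x,y)$ to $(g_i^V,g_i^W)$. Multi-actions are multi-sets of actions, $|$ is their sum, and $\tau$ is the empty one. In complexity statements the LPE is *tabulated*, i.e., these functions are given by their tables.

We also fix disjoint sets $K_V,K_W\subseteq I$ of *independent* summands. For $i\in K_V$ we require that $c_i$, $\alpha_i$ and $g_i^V$ do not mention $y$ and that $g_i^W=y$. The requirement for $K_W$ is symmetric. The other summands form the set $J$. This accounts for the requirements SYN and IND of [12].

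**Definition 2 ([12]).** A *cleave* assigns to each $i\in J$ and $U\in\{V,W\}$ a condition $c_i^U$, a multi-action $\alpha_i^U$ and a synchronisation value $h_i^U$, all functions of $(x,y,e)$, such that the following hold.

- **ORG.** At every $(x,y,e)$ where $c_i$ holds, both $c_i^V$ and $c_i^W$ hold, $h_i^V=h_i^W$, and $\alpha_i^V|\alpha_i^W=\alpha_i$.
- **COM.** Let $\sigma=(x,\tilde y,e_1)$ and $\sigma'=(\tilde x,y,e_2)$. If $c_i^V(\sigma)$ and $c_i^W(\sigma')$ hold and $h_i^V(\sigma)=h_i^W(\sigma')$, then there is a $\rho=(x,y,e)$ such that $c_i(\rho)$ holds and
$$\alpha_i(\rho)=\alpha_i^V(\sigma)|\alpha_i^W(\sigma'),\qquad g_i^V(\rho)=g_i^V(\sigma),\qquad g_i^W(\rho)=g_i^W(\sigma').$$

Its first *component* is
$$P_V(x)=\mathop{+}_{i\in J}\sum_{y,e}c_i^V\to\alpha_i^V|\mathsf{sync}_V^i(h_i^V)\,.\,P_V(g_i^V)\ +\mathop{+}_{i\in K_V}\sum_e c_i\to\alpha_i|\mathsf{tag}\,.\,P_V(g_i^V),$$
and $P_W(y)$ is symmetric. The labels $\mathsf{sync}_U^i$ and $\mathsf{tag}$ are fresh.

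We allow a summand to be given an *auxiliary* sum variable before cleaving. This variable does not occur in the summand, so the LTS of $P$ is unchanged, but the cleave may use it. A cleave without auxiliary variables is called *plain*.

**Example 1.** Two devices have clocks $m$ and $n$, counted modulo some $k\ge2$. They pick different frequencies and store them in $u$ and $v$. The available frequencies are $\mathit{free}(0)=\{0,1\}$ and $\mathit{free}(m)=\{0,2\}$ for $m\ne0$.
$$\begin{aligned}\mathrm{Pair}(m,u,n,v)={}&\mathsf{tick}_V\,.\,\mathrm{Pair}(m+1,u,n,v)+\mathsf{tick}_W\,.\,\mathrm{Pair}(m,u,n+1,v)\\ +{}&\sum_{e,f}\big(e\in \mathit{free}(m)\wedge f\in \mathit{free}(n)\wedge e\ne f\big)\to\mathsf{pick}\,.\,\mathrm{Pair}(m,e,n,f)\end{aligned}$$
Let $x=(m,u)$ and $y=(n,v)$, and let the ticks be independent. All states of this LPE are bisimilar.

Keep the full condition in both components and synchronise on $f$. The first device can accept every value of $f$ in every state, so its component minimises to one state. The second component reveals its clock and has $k$ states. Synchronising on $e$ reverses the roles.

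## 3 Best Cleaves

**Definition 3.** A cleave is *best* iff no cleave has a smaller $\|P_V\|$ and no cleave has a smaller $\|P_W\|$.

To compare all cleaves of an LPE, we first describe them without reference to expressions.

### 3.1 Interactions and Covers

A *$V$-move* is a pair $\mu\in X\times X$ and a *$W$-move* is a pair $\nu\in Y\times Y$. The relations of a component whose labels contain $\mathsf{tag}$ are its *local relations*. They are the same in every cleave.

**Definition 4.** For $i\in J$ and a multi-action $\omega$, let $T_{i,\omega}$ be the set of pairs $((x,x'),(y,y'))$ such that summand $i$ yields a transition $(x,y)\xrightarrow{\omega}(x',y')$. The non-empty sets $T_{i,\omega}$ are the *interactions* of $P$.

The *rows* and *columns* of an interaction $T$ are the sets
$$\mu T=\{\nu\mid(\mu,\nu)\in T\},\qquad T\nu=\{\mu\mid(\mu,\nu)\in T\}.$$
Thus a column is a relation on $X$ and a row is a relation on $Y$. A *cover* of $T$ is a set of non-empty *rectangles* $A\times B$ whose union is $T$. We call $A$ the *left side* and $B$ the *right side*.

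**Lemma 2.**

1. *For every cleave, each interaction has a cover whose left sides are relations of $P_V$ and whose right sides are relations of $P_W$.*
2. *Given a cover of each interaction, there is a cleave in which the non-empty, non-local relations of $P_V$ and $P_W$ are exactly the left and right sides respectively. If each cover consists of disjoint rectangles, this cleave can be taken plain.*

*Proof.* (1) Let $(\mu,\nu)\in T_{i,\omega}$. By ORG, $\mu$ is a transition of $P_V$ with a label $\ell=\beta|\mathsf{sync}_V^i(d)$, and $\nu$ is a transition of $P_W$ with a label $\ell'=\gamma|\mathsf{sync}_W^i(d)$, where $\beta|\gamma=\omega$. All transitions with these labels come from summand $i$ and have synchronisation value $d$. By COM, the product of $\xrightarrow{\ell}$ and $\xrightarrow{\ell'}$ lies in $T_{i,\omega}$.

(2) Give summand $i$ an auxiliary variable $z$ with a value for each rectangle. Put $c_i^V=c_i^W=c_i$, $\alpha_i^V=\alpha_i$ and $\alpha_i^W=\tau$. A triple $(x,y,e)$ that satisfies $c_i$ determines an action $\omega$ and a pair in $T_{i,\omega}$. If $z$ belongs to the cover of $T_{i,\omega}$ and contains this pair, let $Z=z$. Otherwise let $Z$ be the first rectangle of that cover containing the pair. Put $h_i^V=h_i^W=(\omega,Z)$.

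Then ORG holds. The transitions of $P_V$ and $P_W$ that carry $(\omega,Z)$ for summand $i$ are exactly the two sides of $Z$, so COM follows from $Z\subseteq T_{i,\omega}$. If the rectangles are disjoint, then $Z$ does not depend on $z$. ∎

Let $\mathcal V$ be the LTS on $X$ whose relations are the local relations of $P_V$ and the columns of all interactions, each under a label of its own. Define $\mathcal W$ on $Y$ in the same way, using the rows.

**Lemma 3.** *For every cleave, $\mathcal V$ is a renaming of $P_V$, and so $\|\mathcal V\|\le\|P_V\|$. Some plain cleave attains equality. The same holds for $\mathcal W$ and $P_W$.*

*Proof.* In the cover of Lemma 2(1), the column $T\nu$ is the union of the left sides of the rectangles whose right side contains $\nu$. This gives the first claim. For the second, apply Lemma 2(2) to the disjoint rectangles $A\times\{\nu\mid T\nu=A\}$, where $A$ ranges over the non-empty columns. ∎

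A cleave is therefore best iff it attains $\|\mathcal V\|$ and $\|\mathcal W\|$ together.

### 3.2 Simultaneous Minimisation Criteria

The next theorem says which states can be merged in the two components at the same time. We write $[x]$ for the equivalence class of $x$.

**Theorem 1.** *Let $R$ and $Q$ be equivalences on $X$ and $Y$ for which the respective local relations are stable. The following are equivalent.*

1. *There is a cleave such that $R$ is a bisimulation of $P_V$ and $Q$ is a bisimulation of $P_W$.*
2. *For every interaction $T$ and every $((x,x'),(y,y'))\in T$, there are maps $\xi:[x]\to[x']$ and $\eta:[y]\to[y']$ with $\xi(x)=x'$, $\eta(y)=y'$ and*
$$\big((\tilde x,\xi(\tilde x)),(\tilde y,\eta(\tilde y))\big)\in T\quad\text{for all }\tilde x\in[x],\ \tilde y\in[y].$$

*Proof.* Assume (1). By Lemma 2(1), the given pair lies in a rectangle $A\times B\subseteq T$ with stable sides. For each $\tilde x\in[x]$, stability gives a $\xi(\tilde x)\in[x']$ with $(\tilde x,\xi(\tilde x))\in A$, and we may take $\xi(x)=x'$. Choose $\eta$ from $B$ in the same way.

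Assume (2). The graph of each $\xi$ is $R$-stable and the graph of each $\eta$ is $Q$-stable. The products of corresponding graphs cover $T$, so Lemma 2(2) applies. ∎

In a bisimulation of $P$, a matching transition may be chosen with knowledge of both $\tilde x$ and $\tilde y$. In Theorem 1, each component must choose its half without seeing the state of the other.

**Example 2.** The LPE of Example 1 has no best cleave. Suppose that each component has two bisimilar states with different clock values. By ticking, we may assume that in each pair exactly one clock is zero.

Take the transition with $m=0$, $e=1$, $n\ne0$ and $f=2$, and apply Theorem 1. The first device, at $m\ne0$, must avoid frequency 2, so it picks 0. The second device, at $n=0$, must avoid frequency 1, so it also picks 0. These two choices conflict. Hence every cleave leaves a component with at least $k$ states. The argument has the pattern of Hardy's paradox [9].

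## 4 Synchronisation Lattices

We now determine when the conflict of Example 2 can arise.

**Definition 5.** The *synchronisation lattice* $L(T)$ of an interaction $T$ consists of all unions of rows of $T$, including the empty union, ordered by inclusion. We call $T$ *distributive* iff $L(T)$ is distributive. We call $T$ *decoupled* iff for all $x$ and $y$ the set $\{(x',y')\mid((x,x'),(y,y'))\in T\}$ is a Cartesian product.

Joins in $L(T)$ are unions, but meets need not be intersections. If a summand has no sum variable, or shows the value of that variable in its action, then its interactions are decoupled.

### 4.1 Distributive Lattices

**Theorem 2.** *Let every interaction of $P$ be distributive or decoupled.*

1. *There is a best cleave, and it can be computed in polynomial time from the tabulated LPE. It can be taken plain if all interactions are decoupled.*
2. *If all interactions are distributive, there is a best cleave whose components are renamings of the corresponding components of every cleave. It arises from covers that depend only on the individual interactions and have the fewest possible rectangles.*

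*Proof.* A distributive interaction can be covered by rectangles whose left side is a column and whose right side is a row, with one rectangle for each join-irreducible element. A decoupled interaction is cut into rectangles by the bisimilarity classes of $\mathcal V$ and $\mathcal W$. The details are in Appendix A. ∎

Part 2 is not specific to bisimilarity. Trace equivalence and simulation equivalence are preserved when each label is replaced by a set of labels, and this operation adds no states. The same cleave is therefore also best when the components are reduced to the fewest states modulo either equivalence.

**Example 3.** In Example 1, replace $e\ne f$ by $e\le f$ and put $\mathit{free}(0)=\{0,1,2\}$. Synchronising on $e$ or on $f$ still leaves a component with $k$ states. The rows are now nested, however, so the lattice is a chain.

The cleave of Theorem 2 synchronises on a threshold $z\in\{0,1,2\}$. One component checks $e\le z$ and the other checks $z\le f$. Since $e=0$ and $f=2$ are always available, both components minimise to a single state. The value on which they synchronise is not a variable of the original process.

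### 4.2 Non-distributive Lattices

For a finite lattice $L$, an *$L$-process* is an LPE all of whose synchronisation lattices are isomorphic to $L$.

In [12], the conditions of the components may be strengthened by a *state invariant*, which is a predicate that holds initially and is preserved by all transitions of $P$. This does not help against the following lower bounds.

**Theorem 3.** *Let $L$ be a finite non-distributive lattice.*

1. *For every $k\ge2$ there is an $L$-process with a single interaction for which every cleave has $\max(\|P_V\|,\|P_W\|)>k$. Nevertheless, either component can be minimised to two states and $O(|L|)$ transitions by a suitable cleave.*
2. *Let $0<\varepsilon<1/2$. For tabulated $L$-processes with $|X|=|Y|=N$, it is NP-hard to distinguish the following cases:*
   - *in some cleave, both minimised components have size at most $N^{\varepsilon}$;*
   - *in every cleave, some minimised component has at least $N^{1-\varepsilon}$ states.*

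*Both statements remain true if only plain cleaves are admitted, and also if state invariants are allowed.*

*Proof.* From the elements $p,q,w$ of (L3) we build a summand that forces at least one component to reveal a given predicate on its states, and lets either of them be the one. For part 1, the predicate exposes a counter. For part 2, a counter is exposed only when one component reveals all predicates in a given set, which encodes set splitting. The details are in Appendix B. ∎

**Corollary 1.** *Let $L$ be a finite lattice. Every $L$-process has a best cleave iff $L$ is distributive. If $L$ is distributive, the minimum of $\|P_V\|+\|P_W\|$ is computable in polynomial time for tabulated $L$-processes. Otherwise it is NP-hard to approximate within $N^{1-\varepsilon}$ for every $0<\varepsilon<1$, where $N=\max(|X|,|Y|)$.*

## 5 Case Study

Examples 1 and 3 use different guards to compare the values chosen by the components. We now classify all such guards.

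**Definition 6.** Let ${\bowtie}\subseteq D\times D'$ be a finite relation. An interaction $T$ *tests* $\bowtie$ iff one can assign values in $D$ to some $V$-moves, and values in $D'$ to some $W$-moves, such that $T$ consists of the pairs whose values are defined and related by $\bowtie$.

We view relations as bipartite graphs.

**Theorem 4.** *If $\bowtie$ has neither an induced path nor an induced cycle on six vertices, then every interaction that tests $\bowtie$ is distributive. Otherwise the conclusions of Theorem 3 hold for LPEs all of whose interactions test $\bowtie$, with $O(1)$ transitions in part 1.*

*Proof.* Let $T$ test $\bowtie$ and be non-distributive. By (L2), some join-irreducible element is not join-prime. This element is a row $\mu T$, and it is contained in a union of rows none of which contains it. Choose a minimal such family $\mu_1T,\dots,\mu_rT$. Then $r\ge2$.

By irreducibility, one of these rows, say $\mu_1T$, contains some $\nu_0\notin\mu T$. By minimality, for $j=1,2$ there is a $\nu_j\in\mu T$ that lies in $\mu_jT$ and in no other row of the family. Then
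$$\nu_0,\ \mu_1,\ \nu_1,\ \mu,\ \nu_2,\ \mu_2$$
is a path whose only possible chord joins $\mu_2$ to $\nu_0$. The three moves on each side have different neighbourhoods, and hence different values. Their values therefore induce a path or cycle on six vertices in $\bowtie$.

Conversely, the relation $\not\le$ on $\{p,q,w\}$ is a six-vertex path in the pentagon and a six-vertex cycle in the diamond. Use the construction of Appendix B for the corresponding lattice, with the menu of $\star$ changed to $\{p,q,w\}$. All interactions then test $\bowtie$. That menu is used only to identify the synchronisation lattice, so the bounds are unaffected. ∎

Table 1 lists some consequences. Both six-vertex patterns contain two rows that overlap without being nested, which settles the first three entries.

| Guard | Structure | Best cleave guaranteed |
|---|---|---|
| $e=f$ | rows are disjoint | yes |
| $e\le f$ in a total order | rows are nested | yes |
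| $e$ is a prefix of $f$ | rows are nested or disjoint | yes |
| $e\ne f$ on at least three values | six-vertex cycle | no |
| $\lvert e-f\rvert\le1$ on $\{1,\dots,6\}$ | path with $e$ odd and $f$ even | no |

**Table 1.** Existence of best cleaves for LPEs whose interactions test a given guard.

## 6 Conclusion

For finite sorts, a fixed partition and fixed independent summands, we have determined which synchronisation lattices guarantee a best cleave, when auxiliary sum variables are allowed and invariants are not used. They are exactly the distributive lattices. Every other finite lattice permits an unbounded conflict between the components and makes the optimum hard to approximate.

The positive result concerns states, and does not minimise transitions. Its running time is measured against the tabulated process, so it does not by itself avoid state space explosion. It does give static analysis a definite target, which in the distributive case can be pursued one summand at a time. Computing these covers symbolically, and choosing them together with a state invariant, remain open.

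## A Proof of Theorem 2

Let $R$ and $Q$ be the bisimilarities of $\mathcal V$ and $\mathcal W$, taken on all of $X$ and $Y$. All columns are then $R$-stable, all rows are $Q$-stable, and the local relations are stable.

**Lemma 4.** *Let $T$ be distributive. For each join-irreducible $B\in L(T)$, put $A_B=\{\mu\mid B\subseteq\mu T\}$. Then $B$ is a row and $A_B$ is a column. The rectangles $A_B\times B$ form a cover of $T$ with the fewest possible rectangles.*

*Proof.* The element $B$ is a union of rows and is join-irreducible, so $B=\mu_BT$ for some $\mu_B$. Hence $A_B\times B$ is non-empty, and it lies in $T$ by definition. By (L1), each row is the union of the join-irreducible elements that it contains. So these rectangles cover $T$.

By (L2), $B$ is not contained in the union of the rows that do not contain $B$. Choose $\nu_B\in B$ outside that union. A row then contains $\nu_B$ iff it contains $B$. Hence $T\nu_B=A_B$.

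Finally, $(\mu_B,\nu_B)\in T$. Suppose that a rectangle inside $T$ contains both $(\mu_B,\nu_B)$ and $(\mu_{B'},\nu_{B'})$. Then $\mu_{B'}\in T\nu_B$, so $B\subseteq B'$. By symmetry $B=B'$. Every cover therefore needs a separate rectangle for each $B$. ∎

**Lemma 5.** *Let $T$ be decoupled, let $C,C'$ be $R$-classes and let $D,D'$ be $Q$-classes. If*
$$Z=T\cap\big((C\times C')\times(D\times D')\big)$$
*is non-empty, then it is a rectangle with an $R$-stable left side and a $Q$-stable right side.*

*Proof.* Let $A$ and $B$ be the two projections of $Z$. Then
$$A=(C\times C')\cap\bigcup_{\nu\in D\times D'}T\nu,$$
which is $R$-stable. Symmetrically, $B$ is $Q$-stable.

Let $(x,x')\in A$ and $(y,y')\in B$. The row of $(x,x')$ meets $D\times D'$ and is $Q$-stable, so it contains a move $(y,y'')$. Similarly, the column of $(y,y')$ contains a move $(x,x'')$. Thus $(x',y'')$ and $(x'',y')$ are both successors of $(x,y)$ under $T$. Since $T$ is decoupled, so is $(x',y')$. Hence $Z=A\times B$. ∎

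*Proof of Theorem 2.* For part 1, cover each decoupled interaction by the disjoint rectangles of Lemma 5, and each remaining interaction as in Lemma 4. Take the cleave given by Lemma 2(2). It is plain if all interactions are decoupled.

Every left side is $R$-stable and is contained in a column. By Lemma 1, $\|P_V\|\le\|\mathcal V\|$. Symmetrically, $\|P_W\|\le\|\mathcal W\|$. By Lemma 3 the cleave is best.

The interactions and the equivalences $R$ and $Q$ can be computed in polynomial time, and being decoupled can be tested directly. The join-irreducible elements of $L(T)$ are the non-empty rows that are not unions of strictly smaller rows, so the lattice need not be constructed. All covers therefore have polynomial size and are computable in polynomial time, as is the cleave.

For part 2, use Lemma 4 for every interaction. Each non-empty relation of the resulting $P_V$ is then a relation of $\mathcal V$. By Lemma 3 it is a union of relations of the first component of any cleave. The same holds for $P_W$, and the cleave is best by Lemma 1. ∎

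## B Proof of Theorem 3

Fix $p,q,w\in L$ as in (L3). A *controller* is an LTS $G$ with state set $S$, together with a state $\star$ that is bisimilar to no other state, and subsets $S_1,\dots,S_m\subseteq S\setminus\{\star\}$.

A relation *respects* $S_j$ iff it never relates a member of $S_j$ and a non-member. For $H\subseteq\{1,\dots,m\}$, let $\sim_H$ be the largest bisimulation of $G$ that respects $S_j$ for all $j\in H$. It is an equivalence, and we write $n_H$ for its number of classes. We write $\bar H$ for the complement of $H$. Define
$$\mathit{menu}_j(s)=\begin{cases}L&\text{if }s=\star,\\ \{q,w\}&\text{if }s\in S_j,\\ \{p,w\}&\text{otherwise.}\end{cases}$$

The LPE $P^G$ has parameters $x=(s,u)$ and $y=(t,v)$, both of sort $S\times L$, with arbitrary initial values. Its summands in $K_V$ are
$$\sum_{s'}(s\xrightarrow{a}s')\to a_V\,.\,P^G(s',u,t,v)\quad\text{for each label }a\text{ of }G,$$
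$$\sum_{s',u'}\mathsf{true}\to\mathsf{reset}_V\,.\,P^G(s',u',t,v).$$
Its summands in $K_W$ are symmetric. For each $1\le j\le m$ it also has the synchronising summand
$$\sum_{e,f:L}\big(e\in\mathit{menu}_j(s)\wedge f\in\mathit{menu}_j(t)\wedge e\not\le f\big)\to\mathsf{pick}_j\,.\,P^G(s,e,t,f).$$

The resets make all states of $P^G$ and of its components reachable. In particular, every state invariant is identically true, so invariants have no effect.

Let $T_j$ be the interaction of the $j$-th synchronising summand. For this interaction, a $V$-move $((s,u),(s,e))$ with $e\in\mathit{menu}_j(s)$ has *value* $e$, and likewise for $W$-moves. Other moves have no value and do not occur in $T_j$. The row of a move with value $e$ is
$$B_j(e)=\{\nu\mid\nu\text{ has a value }f\text{ with }e\not\le f\}.$$

We have $B_j(\bot)=\emptyset$ and $B_j(e\vee e')=B_j(e)\cup B_j(e')$. Every element of $L$ is the value of a move from $\star$ on each side. Hence every $B_j(e)$ is a row, and $B_j(e)\subseteq B_j(e')$ iff $e\le e'$. So $L(T_j)\cong L$, and $P^G$ is an $L$-process.

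**Lemma 6.** *Let $G$ be a controller with $l$ labels.*

1. *For every $H$, there is a plain cleave of $P^G$ with $\|P_V\|\le n_H$ and $\|P_W\|\le n_{\bar H}$, in which each component uses at most $l+1+m|L|$ labels.*
2. *For every cleave of $P^G$, there is an $H$ with $\|P_V\|\ge n_H$ and $\|P_W\|\ge n_{\bar H}$.*

*Proof.* (1) For $j\in H$, cover $T_j$ by the non-empty rectangles of the form
$$\{\mu\mid\mu\text{ has value }e\}\times B_j(e).$$
For $j\notin H$, use the non-empty rectangles of the form
$$\{\mu\mid\mu\text{ has a value }e\text{ with }e\not\le f\}\times\{\nu\mid\nu\text{ has value }f\}.$$
Each cover consists of at most $|L|$ disjoint rectangles. Lemma 2(2) gives a plain cleave with the stated number of labels.

Let $R$ relate $(s,u)$ and $(s',u')$ iff $s\sim_Hs'$, and define $Q$ from $\sim_{\bar H}$ in the same way. The local relations are stable. A move with a value never leaves its class. So a side of a rectangle is stable as soon as related states agree on whether they have a move in it. There are two cases.

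- Let $j\in H$. States related by $R$ have the same menu, so the left sides are stable. A state $(t,v)$ has a move in $B_j(e)$ iff $e\not\le\bigwedge\mathit{menu}_j(t)$. This meet equals $p\wedge w=q\wedge w$ for all $t\ne\star$, and $\star$ is alone in its class. So the right sides are stable.
- Let $j\notin H$. States related by $Q$ have the same menu, so the right sides are stable. A state $(s,u)$ has a move with a value $e\not\le f$ iff $\bigvee\mathit{menu}_j(s)\not\le f$. This join equals $p\vee w=q\vee w$ for all $s\ne\star$. So the left sides are stable.

Thus $R$ and $Q$ are bisimulations with $n_H$ and $n_{\bar H}$ classes.

(2) Let $R$ and $Q$ be the bisimilarities of the components. Let $R'$ relate $s$ and $s'$ iff $(s,u)\,R\,(s',u')$ for some $u,u'$, and define $Q'$ likewise. Because of the independent summands, $R'$ and $Q'$ are bisimulations of $G$. In particular they relate $\star$ only to itself.

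We claim that every $S_j$ is respected by $R'$ or by $Q'$. Otherwise there are states $x_p\,R\,x_q$ and $y_p\,Q\,y_q$ such that $x_p$ and $y_p$ have menu $\{p,w\}$, while $x_q$ and $y_q$ have menu $\{q,w\}$. Since $q\not\le p$, the move with value $q$ from $x_q$ and the move with value $p$ from $y_p$ form a pair in $T_j$.

Applying Theorem 1 to this pair gives a move from $x_p$ with a value $e\in\{p,w\}$, and a move from $y_q$ with a value $f\in\{q,w\}$, such that
$$e\not\le p,\qquad q\not\le f,\qquad e\not\le f.$$
The first two conditions force $e=w$ and $f=w$, contradicting the third. This proves the claim.

Let $H$ be the set of $j$ for which $R'$ respects $S_j$. Then $R'\subseteq{\sim_H}$ and $Q'\subseteq{\sim_{\bar H}}$. All states of the components are reachable, so $\|P_V\|\ge n_H$ and $\|P_W\|\ge n_{\bar H}$. ∎

The upper bound uses plain cleaves and the lower bound covers all cleaves. The arguments below therefore apply with or without auxiliary variables.

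*Proof of Theorem 3, part 1.* Let $G$ have states $0,\dots,k-1$ and $\star$, with transitions $i\xrightarrow{\mathsf{tick}}\max(i-1,0)$ and none from $\star$. Take $m=1$ and $S_1=\{0\}$.

All numbered states are bisimilar, so $n_\emptyset=2$. State $i$ first reaches $S_1$ after exactly $i$ steps, so $n_{\{1\}}=k+1$. The statement follows from Lemma 6. ∎

*Proof of Theorem 3, part 2.* We reduce from set splitting, which is NP-complete [7, problem SP4]. An instance is a family $\mathcal F$ of $r\ge1$ non-empty subsets of $\{1,\dots,m\}$, each with at most three elements. It asks for an $H$ such that neither $H$ nor $\bar H$ contains a member of $\mathcal F$. We may assume $m\le3r$.

Let $k\ge2$ be a number to be fixed below. The controller has a state $\star$ with a self-loop under a label of its own. For each $F\in\mathcal F$ it has *counter states* $(F,i)$ for $0\le i<k$, and *leaves* $\langle F,Z\rangle$ for $Z\subseteq F$. Leaves have no outgoing transitions. The counter states have the transitions
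$$\begin{aligned}(F,i)&\xrightarrow{\mathsf{tick}}(F,\max(i-1,0)),\\ (F,0)&\xrightarrow{\mathsf{probe}}\langle F,Z\rangle&&\text{if }|Z|\text{ is odd},\\ (F,i)&\xrightarrow{\mathsf{probe}}\langle F,Z\rangle&&\text{if }i>0\text{ and }|Z|\text{ is even}.\end{aligned}$$
Let $S_j$ consist of the leaves $\langle F,Z\rangle$ with $j\in Z$. For a set $H$ there are two cases.

- Suppose that $F\subseteq H$ for some $F\in\mathcal F$. The leaves of $F$ are then pairwise inequivalent under $\sim_H$, so $(F,0)\not\sim_H(F,i)$ for all $i>0$. If $(F,i)\sim_H(F,i')$ with $i<i'$, then $i$ ticks give $(F,0)\sim_H(F,i'-i)$, which is impossible. Hence $n_H\ge k$.
- Suppose that $H$ contains no member of $\mathcal F$. For each $F$, relate all its counter states, and relate $\langle F,Z\rangle$ and $\langle F,Z'\rangle$ iff $Z\cap H=Z'\cap H$. Adding or removing an element of $F\setminus H$ changes the parity of $|Z|$ and preserves $Z\cap H$. So every probe can be matched, and this relation is a bisimulation that respects $S_j$ for all $j\in H$. Hence $n_H\le9r+1$.

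If $\mathcal F$ cannot be split, then by Lemma 6(2) every cleave has a minimised component with at least $k$ states. If it can be split, then by Lemma 6(1) some cleave has two minimised components of size at most
$$(9r+1)+(9r+1)^2(4+3r|L|)\le\kappa r^3.$$
Here $\kappa$ is an integer that depends only on $L$, and we take $\kappa\ge10|L|$.

Now fix $k=(\kappa r^3)^{\lceil1/\varepsilon\rceil}$. The number $N=|S|\,|L|$ satisfies
$$k\le N\le|L|\big((k+8)r+1\big)\le\kappa rk.$$
Therefore $\kappa r^3\le k^\varepsilon\le N^\varepsilon$. It also follows that $N\le N^\varepsilon k$, so $k\ge N^{1-\varepsilon}$. For fixed $L$ and $\varepsilon$, the tables of $P^G$ can be constructed in polynomial time, which completes the reduction. ∎
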